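\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lm}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\pical}{\mathcal P}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Shortest paths for minimal flows]{A shortest path proof of flow decomposition, with applications to minimal flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Smirnov's decomposition, in the form stated by Santambrogio: a vector measure with divergence $\mu-\nu$ is the sum, without cancellation, of a cycle and of the flow of a probability measure on paths from $\mu$ to $\nu$. A shortest path inequality provides one good path for each test cost, and a separation argument in finite dimension then provides a measure on paths which is good for all costs. The vector measure is never approximated and no differential equation is solved.
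\end{abstract}

\maketitle

\section*{Introduction}

A movement of mass between two probabilities $\mu$ and $\nu$ on a compact set $\Omega\subset\R^d$ can be recorded in two ways. The Eulerian record is a vector measure $v$ with $\nabla\cdot v=\mu-\nu$. It is the unknown in Beckmann's problem \cite{beck} and in models of congested and branched transport, all of which minimize an increasing functional of $|v|$. The Lagrangian record is a probability $Q$ on paths, whose starting and ending points have laws $\mu$ and $\nu$. Each such $Q$ with finite average length induces a flow $v_Q$. To compare the two descriptions, one has to go back from $v$ to $Q$.

Smirnov \cite[Theorem C]{smirnov} showed that this is possible up to a cycle: one can arrange that $\|v\|=\|v_Q\|+\|v-v_Q\|$, where $v-v_Q$ is divergence-free. He first decomposes divergence-free fields, then adds a dimension and runs a recursive exhaustion. Rodr\'iguez-Arenas and Wengenroth \cite{RodWen} have streamlined the first two of these steps, using smoothing and Liouville's theorem. Paolini and Stepanov \cite{PaoSte1,PaoSte2} work in metric spaces; they remove a maximal cycle and approximate the rest by finite networks. The shortest proof we know is Santambrogio's \cite[Proposition 1.3]{San}. It smooths $v$, $\mu$ and $\nu$, corrects them through a Neumann problem, and integrates the Dacorogna--Moser ODE. The marginals are then identified by uniqueness for the continuity equation, the curves are reparametrized, and a stability result for flows and intensities removes the smoothing.

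The proof given here (Section 1, Proposition \ref{main}) replaces these constructions with one inequality. Charge each path for its length, for the circulation of a field $X$ with $\|X\|_\infty<1$, and for its two endpoints. The same tariff can be applied to the triple $(v,\mu,\nu)$, and \emph{the cheapest path costs no more than this triple}. To see it, one tests the divergence constraint with the cost of reaching a point (Lemma \ref{onepath}). The minimax principle then gives a single $Q$ which costs no more than $(v,\mu,\nu)$ under every tariff, and this is exactly the decomposition. We include the few lines which prove the minimax principle, so that beyond basic real analysis we only rely on the theorems of Ascoli--Arzel\`a and Prokhorov, which \cite{San} also needs, and on the separation of convex sets in $\R^n$. Section 2 recovers the two theorems of \cite{San} on optimal flows.

The statements are known, and the method has precedents. The use of convex separation and a value function to obtain superpositions of curves goes back to Young \cite{Young}, and is familiar in optimal control \cite{Vinter}. The closest argument is that of Bernard \cite[Section 5.2]{Bernard}, who follows Young and mollifies a value function to prove a superposition principle for time-dependent transport measures. A minimax theorem is used to produce measures on curves in \cite{DEKS}, and enforcing marginals by two test functions is the device of Kantorovich duality. The lower semicontinuity of length plus circulation is also used in \cite[Proposition 1.1]{San}. What we add is a choice of test costs which makes Young's argument work in the static problem, where an exact superposition may not exist. The single restriction $\|X\|_\infty<1$ makes the value function Lipschitz, gives compactness, and produces the term $\|v-v_Q\|$.

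\section{Flows and measures on paths}

\subsection{Notation and basic facts}

Throughout, $\Omega\subset\R^d$ is an arbitrary compact set, $\M^d(\Omega)$ is the space of finite $\R^d$-valued measures on it, and $\M_+(\Omega)$ is the set of finite positive ones. We regard them as measures on $\R^d$. We write $|v|$ for the total variation measure of $v$, and $\|v\|$ for its mass. The Borel probabilities on a metric space $S$ are denoted by $\pical(S)$. For $\mu,\nu\in\pical(\Omega)$, the condition $\nabla\cdot v=\mu-\nu$ means
\begin{equation}\label{div}
\int\nabla\psi\cdot dv=\int\psi\,d(\nu-\mu)\qquad\text{for all }\psi\in C^1(\R^d).
\end{equation}

It is convenient to let paths leave $\Omega$ at first. Let $\Gamma$ be the set of Lipschitz curves $\omega:[0,1]\to\R^d$ with $\omega(0)\in\Omega$. With the uniform distance it is a separable metric space, and $C:=\Lip([0,1],\Omega)$ is a closed subset. Put $e_t(\omega)=\omega(t)$ and, for a continuous field $X$ and a continuous function $\varphi$,
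\[
\int_\omega X:=\int_0^1X(\omega(t))\cdot\omega'(t)\,dt,\qquad
L_\varphi(\omega):=\int_0^1\varphi(\omega(t))\,|\omega'(t)|\,dt .
\]
Both are Borel functions of $\omega$, as pointwise limits of Riemann--Stieltjes sums. The length $L:=L_1$ satisfies $L(\omega)\le\Lip(\omega)$.

The function $\Lip$ is lower semicontinuous, and $\Gamma_c:=\{\omega\in\Gamma:\Lip(\omega)\le c\}$ is compact by Ascoli--Arzel\`a. Moreover $\omega\mapsto\int_\omega X$ is continuous on $\Gamma_c$: if $\omega_n\to\omega$ in $\Gamma_c$, then $X\circ\omega_n\to X\circ\omega$ uniformly and $\omega_n'\to\omega'$ weakly-$*$ in $L^\infty$.

Let $Q\in\pical(\Gamma)$ satisfy $\int L\,dQ<\infty$. As in \cite{CarJimSan,BraCarSan,San}, its \emph{intensity} $i_Q$ and its \emph{flow} $v_Q$ are the finite measures on $\R^d$ given by
\[
\int\varphi\,di_Q=\int L_\varphi(\omega)\,dQ(\omega),\qquad
\int X\cdot dv_Q=\int\Big(\int_\omega X\Big)\,dQ(\omega)
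\]
for bounded continuous $\varphi$ and $X$. These formulas give $|v_Q|\le i_Q$ and $i_Q(\R^d)=\int L\,dQ$. We call $Q$ an \emph{admissible traffic plan} if, in addition, it is concentrated on $C$, $(e_0)_\#Q=\mu$ and $(e_1)_\#Q=\nu$. In that case $v_Q\in\M^d(\Omega)$ and $\nabla\cdot v_Q=\mu-\nu$, because $\int_\omega\nabla\psi=\psi(\omega(1))-\psi(\omega(0))$.

\subsection{Where shortest paths enter}

Fix $\mu,\nu\in\pical(\Omega)$ and $v\in\M^d(\Omega)$ with $\nabla\cdot v=\mu-\nu$. A \emph{tariff} is a triple $(X,f,g)$ with $X\in C_c(\R^d;\R^d)$, $\|X\|_\infty<1$ and $f,g\in C_c(\R^d)$. To each tariff we attach the function $h:\Gamma\to\R$ which compares the cost of a path with that of $(v,\mu,\nu)$:
\begin{equation}\label{h}
\begin{split}
h(\omega):={}&\Lip(\omega)+\int_\omega X+f(\omega(0))+g(\omega(1))\\
&-\Big(\|v\|+\int X\cdot dv+\int f\,d\mu+\int g\,d\nu\Big).
\end{split}
\end{equation}
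We charge $\Lip(\omega)$ in place of the length because its sublevel sets are compact.

\begin{lm}\label{onepath}
For every tariff, $\inf_\Gamma h\le0$.
\end{lm}

\begin{proof}
Define the cost of reaching $y\in\R^d$ by
\[
u(y):=\inf\Big\{\Lip(\omega)+\int_\omega X+f(\omega(0))\;:\;\omega\in\Gamma,\ \omega(1)=y\Big\}.
\]
It is finite, since $|\int_\omega X|\le\Lip(\omega)$, and constant paths show that $u\le f$ on $\Omega$.

A path $\omega$ ending at $y$ can be prolonged by the segment from $y$ to $y+z$. If the two pieces share the time interval in the ratio $\Lip(\omega):|z|$, the new path has Lipschitz constant at most $\Lip(\omega)+|z|$. Hence
\begin{equation}\label{dpp}
u(y+z)-u(y)\le|z|+\int_0^1X(y+tz)\cdot z\,dt\qquad\text{for all }y,z\in\R^d.
\end{equation}
In particular $u$ is $2$-Lipschitz. Convolving in $y$ with a standard mollifier $\eta_\ve$, we see that \eqref{dpp} also holds for $u_\ve=u*\eta_\ve$ and $X_\ve=X*\eta_\ve$. Dividing by $|z|$ and letting $z\to0$ along each direction gives $|\nabla u_\ve-X_\ve|\le1$ everywhere. So, by \eqref{div},
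\[
\int u_\ve\,d(\nu-\mu)=\int\nabla u_\ve\cdot dv\le\|v\|+\int X_\ve\cdot dv .
\]
As $\ve\to0$, we have $u_\ve\to u$ and $X_\ve\to X$ uniformly. Since $\nu$ is a probability and $u\le f$ on $\Omega$, we obtain
\[
\inf_{\R^d}(u+g)\le\int(u+g)\,d\nu\le\|v\|+\int X\cdot dv+\int f\,d\mu+\int g\,d\nu .
\]
The left-hand side is the infimum over $\Gamma$ of the first line of \eqref{h}.
\end{proof}

The next lemma exchanges the quantifiers. It is a standard form of the minimax principle (compare \cite{Fan}).

\begin{lm}\label{minimax}
Let $H$ be a nonempty convex set of real functions on a separable metric space $S$. Suppose that every $h\in H$ has compact sublevel sets and satisfies $\inf_Sh\le0$. Then there is $Q\in\pical(S)$ with $\int h\,dQ\le0$ for all $h\in H$.
\end{lm}

\begin{proof}
For $h\in H$ and $\ve>0$ let $K(h,\ve):=\{Q\in\pical(S):\int h\,dQ\le\ve\}$. This set is weakly closed, because $h$ is lower semicontinuous and bounded below. It is tight by Markov's inequality, hence compact by Prokhorov's theorem. We want a point common to all these sets, so it suffices to find one in $K(h_1,\ve)\cap\dots\cap K(h_n,\ve)$, for given $h_1,\dots,h_n\in H$ and $\ve>0$.

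If there were none, the convex hull of $\{(h_1(s),\dots,h_n(s)):s\in S\}$ would miss the open convex set $(-\infty,\ve)^n$. Separating these two subsets of $\R^n$ gives $\lambda_i\ge0$ with $\sum\lambda_i=1$ and $\sum\lambda_ih_i\ge\ve$ on $S$. This is impossible, since $\sum\lambda_ih_i\in H$.
\end{proof}

The decomposition follows by combining the two lemmas.

\begin{prop}\label{main}
Let $\mu,\nu\in\pical(\Omega)$ and $v\in\M^d(\Omega)$ satisfy $\nabla\cdot v=\mu-\nu$. Then there is an admissible traffic plan $Q\in\pical(C)$ such that
\[
|v_Q|=i_Q\le|v|\qquad\text{and}\qquad|v-v_Q|+|v_Q|=|v|.
\]
Consequently $\|v-v_Q\|+\|v_Q\|=\|v-v_Q\|+i_Q(\Omega)=\|v\|$, and $|v_Q|=|v|$ holds only if $v_Q=v$.
\end{prop}

\begin{proof}
Let $H$ be the set of the functions \eqref{h}. It is convex, because the tariffs form a convex set and $h$ depends on them affinely. Each $h\in H$ satisfies
\[
h(\omega)\ge(1-\|X\|_\infty)\Lip(\omega)-\mathrm{const}.
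\]
So each of its sublevel sets lies in some $\Gamma_c$, where $h$ is lower semicontinuous, and is therefore compact. Lemmas \ref{onepath} and \ref{minimax} give $Q\in\pical(\Gamma)$ with $\int h\,dQ\le0$ for all $h\in H$.

The tariff $(0,0,0)$ yields $\int L\,dQ\le\int\Lip(\omega)\,dQ\le\|v\|$, so $i_Q$ and $v_Q$ are defined. A general tariff then yields
\[
i_Q(\R^d)+\int X\cdot d(v_Q-v)+\int f\,d\big((e_0)_\#Q-\mu\big)+\int g\,d\big((e_1)_\#Q-\nu\big)\le\|v\|.
\]
Since $f$ and $g$ range over a vector space, this forces $(e_0)_\#Q=\mu$ and $(e_1)_\#Q=\nu$. The supremum over $X$ now gives $i_Q(\R^d)+\|v-v_Q\|\le\|v\|$. Thus, in the chain
\[
|v|\le|v-v_Q|+|v_Q|\le|v-v_Q|+i_Q ,
\]
the last measure has no more mass than the first, and all three are equal. This proves the stated identities, and $i_Q\le|v|$.

Finally, take $\varphi=\min\{1,\dist(\cdot,\Omega)\}$. Then $\int L_\varphi\,dQ=\int\varphi\,di_Q\le\int\varphi\,d|v|=0$. A path which starts in $\Omega$ and leaves it has $L_\varphi>0$, so $Q$ is concentrated on $C$.
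\end{proof}

\begin{rem}
The remainder $v-v_Q$ is divergence-free, and it cannot be dispensed with. Let $\Omega$ be a closed disc, let $v$ be the unit flow around its boundary, and let $\mu=\nu$ be the Dirac mass at its center. Then $i_Q\le|v|$ allows only the constant path, so $v_Q=0$.
\end{rem}

\begin{rem}
Proposition \ref{main} contains all of \cite[Proposition 1.3]{San}, and assumes nothing on $\Omega$ except compactness. Smirnov \cite{smirnov} also shows that the paths may be chosen simple, and he decomposes the remainder. These two refinements are not part of the statement in \cite{San}, and we do not treat them.
\end{rem}

\section{Consequences for optimal flows}

We now deduce Theorems 2.1 and 2.2 of \cite{San}. The deductions are essentially those given there.

\begin{teo}\label{monotone}
Let $F:\M_+(\Omega)\to\R\cup\{+\infty\}$ satisfy $F(\alpha)\le F(\beta)$ whenever $\alpha\le\beta$, and let $v$ solve
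\[
\min\big\{F(|v|)\;:\;v\in\M^d(\Omega),\ \nabla\cdot v=\mu-\nu\big\}.
\]
Then there is an admissible traffic plan $Q$ such that $v_Q$ is also a solution. If $F$ is strictly increasing, in the sense that $\alpha\le\beta$ and $F(\alpha)=F(\beta)$ imply $\alpha=\beta$, then $Q$ can be chosen with $v_Q=v$.
\end{teo}

\begin{proof}
Take $Q$ from Proposition \ref{main}. The flow $v_Q$ is a competitor and $|v_Q|\le|v|$, so $F(|v_Q|)=F(|v|)$. In the strictly increasing case this gives $|v_Q|=|v|$, and hence $v_Q=v$.
\end{proof}

The basic example is Beckmann's problem
\[
(PB)\qquad\min\big\{\|v\|\;:\;v\in\M^d(\Omega),\ \nabla\cdot v=\mu-\nu\big\}.
\]
It is to be compared with the Monge--Kantorovich problem
\[
(PK)\qquad\min\Big\{\int|x-y|\,d\gamma\;:\;\gamma\in\Pi(\mu,\nu)\Big\},
\]
where $\Pi(\mu,\nu)$ consists of the probabilities on $\Omega\times\Omega$ with marginals $\mu$ and $\nu$. Let $\sigma(x,y)\in\Gamma$ be the path $t\mapsto(1-t)x+ty$. For $\gamma\in\Pi(\mu,\nu)$, let $v_{[\gamma]}$ be the flow of $\sigma_\#\gamma$. When $\Omega$ is convex, $\sigma_\#\gamma$ is admissible and $\|v_{[\gamma]}\|\le\int|x-y|\,d\gamma$, so that
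\begin{equation}\label{BK}
\min(PB)\le\min(PK).
\end{equation}
In \cite{San} the equality of these two values is taken as known. We only need \eqref{BK}.

\begin{teo}\label{beckmann}
Suppose that $\Omega$ is convex or, more generally, that \eqref{BK} holds. Then every solution $v$ of $(PB)$ equals $v_{[\gamma]}$ for some solution $\gamma$ of $(PK)$.
\end{teo}

\begin{proof}
Take $Q$ from Proposition \ref{main}. By minimality $\|v_Q\|\ge\|v\|$, so $v=v_Q$ and $\int L\,dQ=\|v\|$. The plan $\gamma:=(e_0,e_1)_\#Q\in\Pi(\mu,\nu)$ satisfies
\[
\min(PK)\le\int|x-y|\,d\gamma=\int|\omega(1)-\omega(0)|\,dQ\le\int L\,dQ=\min(PB).
\]
By \eqref{BK}, equality holds throughout. Hence $\gamma$ is optimal, and $Q$-almost every $\omega$ has length $|\omega(1)-\omega(0)|$. Such a path runs monotonically along the segment between its endpoints, so $\int_\omega X=\int_{\sigma(\omega(0),\omega(1))}X$ for every continuous $X$. Integrating with respect to $Q$ gives $v_Q=v_{[\gamma]}$.
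\end{proof}

\end{document}
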